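\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal spectral gap of regular motif networks of large degree, at every level of clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Triangles are often blamed for poor synchronization, but rewiring experiments cannot tell how much of the loss is unavoidable. We determine this amount for sparse regular networks of large degree $k$ whose triangles lie, up to a vanishing fraction, in edge-disjoint motifs. The motifs may have any shape, provided that each holds a vanishing fraction of the nodes. For every transitivity $0<\mathcal T<1$, the largest possible Laplacian gap is asymptotically $k[1-\Lambda(\mathcal T)]$ and the smallest eigenratio is $1/[1-\Lambda(\mathcal T)]$. Here $\Lambda$ is an explicit curve made of infinitely many arcs, with square-root singularities at $\mathcal T=1/2,1/3,\dots$. Random superpositions of cliques of two sizes attain the optimum. We remove the motif assumption when $\mathcal T\ge1/2$ or $1/\mathcal T$ is an integer. For unrestricted networks at the remaining values we prove a weaker bound of the same shape.
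\end{abstract}

\maketitle

\section{Introduction}

The smallest nonzero Laplacian eigenvalue of a network sets the relaxation rate of diffusion and consensus. Its ratio to the largest eigenvalue governs the stability of synchronized states~\cite{barahona}. Whether triangles harm such processes has been hard to decide. Rewiring a network towards higher clustering suppresses synchronization~\cite{mcgraw}, but it alters other properties as well. Peron, Ji, Kurths and Rodrigues~\cite{peron} separated the two effects by computing the spectrum of the Newman--Miller model~\cite{newman,miller}, in which triangles share no edges. They found that the influence of these triangles fades as the degree grows, and they proposed studying networks built from richer subgraphs.

The transitivity of the Newman--Miller model vanishes at large degree. Finite transitivity requires overlapping triangles, and then the spectrum depends on how they are arranged. No single ensemble can isolate their influence. The question becomes an extremal one: given the transitivity, how large can the spectral gap be?

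Several bounds are known. Short cycles push the second adjacency eigenvalue $\lambda_2$ above its value on the tree~\cite{agv}. Chapman, Linial and Peled~\cite{clp} proved that $\lambda_2\ge b+2\sqrt{k-b-1}-o(1)$ for large $k$-regular graphs in which every edge lies in exactly $b$ triangles. Their bound is attained by superpositions of equal cliques, and at fixed transitivity and large degree it reads $\lambda_2/k\ge\mathcal T-o(1)$. Gleich and Seshadhri~\cite{gleich} found a neighborhood of conductance at most $4(1-\mathcal T)/(3-2\mathcal T)$, and Basu, Bera and Seshadhri~\cite{basu} extracted dense clusters from the third spectral moment. These results leave open whether the linear bound $\lambda_2/k\ge\mathcal T$ can be reached when $1/\mathcal T$ is not an integer.

We show that it cannot. We also find the exact asymptotic optimum, for every $\mathcal T$, among regular networks of large degree assembled from arbitrary motifs. The main tool is a sharp inequality between the triangles, the degrees and the leading eigenvalue of any finite graph. The optimal proportions, several equal parts and one smaller part, also occur in Razborov's triangle density theorem~\cite{razborov} and in Chase's theorem on triangles at bounded degree~\cite{chase}. Our proofs use neither result.

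\section{Network model}

Consider a simple graph with $N$ nodes, maximum degree $k\ge2$, adjacency matrix $\mathbf A$ and $N_\triangle$ triangles. Its Laplacian eigenvalues are $0=\mu_1\le\mu_2\le\dots\le\mu_N$. We write $\partial v$ for the set of neighbors of $v$, and also for the subgraph that they induce. Let $k_v=|\partial v|$ and
\begin{equation}
\tau=\frac{6N_\triangle}{Nk^2}.
\end{equation}
A regular network has $\mu_2=k-\lambda_2$ and $\tau=(1-1/k)\mathcal T$, where the transitivity $\mathcal T$ is the fraction of connected triples that are closed.

We speak of an \emph{$(n,\epsilon)$-motif network} if there are edge-disjoint subgraphs, called motifs, with at most $n$ nodes each, such that all but a fraction $\epsilon$ of the triangles lie inside a motif. The motifs may share nodes in any way. No randomness is assumed. A sequence of such networks with $n/N\to0$ and $\epsilon\to0$ is a \emph{motif sequence}.

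This class contains the models of Refs.~\cite{newman,miller,karrer} with bounded degrees and motif sizes and a positive density of triangles. It contains ring lattices with random shortcuts~\cite{watts}, as one sees by cutting the ring into long arcs. It also contains every sequence in which triangles fail to percolate through shared edges~\cite{derenyi}, since the triangle clusters can serve as motifs.

For $0<x\le1$, write $1/x=m+\alpha$ with $m$ an integer and $0\le\alpha<1$, and define
\begin{equation}
F(x)=mx^2+(1-mx)^2=x-x^2\alpha(1-\alpha).
\label{eq:F}
\end{equation}
This function is continuous and strictly increasing. Its inverse is
\begin{equation}
\Lambda(\mathcal T)=\frac1{m+1}\left(1+\sqrt{\frac{(m+1)\mathcal T-1}{m}}\right),
\qquad \frac1{m+1}\le\mathcal T\le\frac1m .
\label{eq:Lambda}
\end{equation}

\begin{theorem}\label{th:main}
Fix $0<\mathcal T<1$. Every motif sequence of $k$-regular networks with $k\to\infty$, $N/k^2\to\infty$ and transitivity tending to $\mathcal T$ satisfies
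\begin{equation}
\limsup\frac{\mu_2}{k}\le1-\Lambda(\mathcal T),
\qquad
\liminf\frac{\mu_N}{\mu_2}\ge\frac1{1-\Lambda(\mathcal T)}.
\label{eq:main}
\end{equation}
One such sequence attains both bounds. If $\mathcal T\ge1/2$ or $1/\mathcal T$ is an integer, Eq.~(\ref{eq:main}) holds without the motif assumption.
\end{theorem}

The bounds follow from two statements that hold at finite size and do not need regularity. For $2\le n\le N$, put
\begin{equation}
x_n=1-\frac{\mu_2}{k}\left(1-\frac nN\right).
\end{equation}

\begin{theorem}\label{th:motif}
Every $(n,\epsilon)$-motif network satisfies $(1-\epsilon)\tau\le F(x_n)$.
\end{theorem}

\begin{theorem}\label{th:general}
Take any network with $N\ge k^2+1$, and let $x=x_{k^2+1}$.

(a) One always has $\tau\le\frac34x+\frac14F(x)$.

(b) If every connected component of every neighborhood $\partial v$ has at most $2kx$ nodes, then $\tau\le F(x)$.
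\end{theorem}

Part (a) gives $\tau\le x$. Hence the hypothesis of part (b) is automatic when $\tau\ge1/2$.

\section{Spectra of clustered networks}

We first turn the gap into a local constraint. Let $\mathbf g$ be a unit vector supported on at most $n$ nodes. Its projection on the constant vector has squared norm at most $n/N$, so its Laplacian quadratic form is at least $\mu_2(1-n/N)$. Therefore $\mathbf g^T\mathbf A\mathbf g\le kx_n$, and
\begin{equation}
\text{every subgraph with at most $n$ nodes has leading eigenvalue at most }kx_n .
\label{eq:local}
\end{equation}
Applying this to a single edge shows that $0<x_n\le1$.

Throughout the section, $x$ is the relevant $x_n$, and
\begin{equation}
\theta=kx,\qquad f=k-m\theta=\alpha\theta,\qquad
\chi(d)=\min\{(d-f)_+,\ \theta-f\},
\end{equation}
where $(y)_+=\max\{y,0\}$. For nonnegative numbers $d_j$,
\begin{equation}
\sum_jd_j\le k\quad\Longrightarrow\quad\sum_j\chi(d_j)\le m(\theta-f).
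\label{eq:round}
\end{equation}
This is clear if at most $m$ of the $d_j$ exceed $f$. Otherwise the sum is at most $k-(m+1)f=m(\theta-f)$. The dichotomy is the one behind Gomory's mixed-integer cut~\cite{gomory}. We also record the identity
\begin{equation}
fk+m\theta(\theta-f)=m\theta^2+f^2=k^2F(x).
\label{eq:identity}
\end{equation}

\subsection{Networks assembled from motifs}

A node may divide its degree among its motifs in any proportions. We therefore need a bound for one motif that is a sum of contributions from its nodes.

\begin{lemma}\label{lem:motif}
Let $0\le f\le\theta$. Every graph with degrees $d_v$, with $t$ triangles and with leading eigenvalue at most $\theta$ satisfies
\begin{equation}
6t+\sum_vd_v\le\sum_v\left[fd_v+\theta\chi(d_v)\right].
\label{eq:lemma1}
\end{equation}
\end{lemma}

Cliques of degree $\theta$ and cliques of degree $f$ both give equality.

\emph{Proof.} We may assume that the graph is connected and has an edge. Let $\lambda\le\theta$ be its leading eigenvalue and $\phi>0$ the corresponding eigenvector. For an edge $uv$ put $\beta_{uv}=1+|\partial u\cap\partial v|$, so that $\beta_{uv}\le\min\{d_u,d_v\}$. The left-hand side of Eq.~(\ref{eq:lemma1}) equals $\sum_v\sum_{u\in\partial v}\beta_{uv}$. If $\lambda\le f$, we conclude from
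\[
\sum_v\sum_{u\in\partial v}\beta_{uv}\le\sum_v\sum_{u\in\partial v}\sqrt{d_ud_v}\le\lambda\sum_vd_v .
\]

Suppose now that $\lambda>f$. Put $w_{uv}=\beta_{uv}-f$. Call an edge heavy if $w_{uv}>0$ and light otherwise. As in the Schur test, we weight by ratios of eigenvector entries, but we do so only on heavy edges. Give node $v$ the charge
\begin{equation}
c_v=\sum_{u:\,uv\ \mathrm{heavy}}w_{uv}\frac{\phi_u}{\phi_v}+\sum_{u:\,uv\ \mathrm{light}}w_{uv}.
\end{equation}
Since $\phi_u/\phi_v+\phi_v/\phi_u\ge2$, we have $\sum_vc_v\ge\sum_v\sum_{u\in\partial v}w_{uv}$. It suffices to prove that $c_v\le\theta\chi(d_v)$.

Fix $v$ and normalize $\phi_v=1$, so that $\sum_{u\in\partial v}\phi_u=\lambda$. If $d_v\le\theta$, then $c_v\le(d_v-f)_+\lambda\le\theta\chi(d_v)$.

Let $d_v>\theta$. For $u\in\partial v$ the eigenvalue equation reads
\begin{equation}
\lambda\phi_u=1+\sum_{y\in\partial u\cap\partial v}\phi_y+o_u,
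\label{eq:eig}
\end{equation}
where $o_u\ge0$ comes from the nodes at distance two from $v$. Summing over $u$ gives
\[
\lambda^2=d_v+\sum_u(\beta_{uv}-1)\phi_u+\sum_uo_u .
\]
Since $d_v>\lambda$, it follows that
\begin{equation}
\sum_{u\in\partial v}w_{uv}\phi_u\le\lambda(\lambda-f)-\sum_{u\in\partial v}o_u .
\label{eq:weighted}
\end{equation}
The sum in Eq.~(\ref{eq:eig}) is at most $\lambda-\phi_u$, so $o_u\ge(\lambda+1)(\phi_u-1)_+$. A light edge has $|w_{uv}|\le f<\lambda$, and hence $|w_{uv}|(\phi_u-1)\le o_u$. Together with Eq.~(\ref{eq:weighted}), this yields
\[
c_v=\sum_{u\in\partial v}w_{uv}\phi_u+\sum_{u:\,uv\ \mathrm{light}}|w_{uv}|(\phi_u-1)
\le\lambda(\lambda-f)\le\theta(\theta-f)=\theta\chi(d_v).\qquad\square
\]

\emph{Proof of Theorem~\ref{th:motif}.} By Eq.~(\ref{eq:local}), Lemma~\ref{lem:motif} applies to every motif. The motifs are edge-disjoint, so the degrees of a node in its motifs add up to at most $k$. Summing Eq.~(\ref{eq:lemma1}) over the motifs and using Eqs.~(\ref{eq:round}) and~(\ref{eq:identity}) gives $6(1-\epsilon)N_\triangle\le Nk^2F(x)$. $\square$

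\subsection{Arbitrary networks}

We now drop the motif assumption and take $x=x_{k^2+1}$. By Eq.~(\ref{eq:local}), every ball of radius two has leading eigenvalue at most $\theta$.

\emph{Proof of Theorem~\ref{th:general}(a).} Let $\mathbf B_v$ be the adjacency matrix of $\partial v$, and let $t_v=\operatorname{Tr}\mathbf B_v^2$, which is twice the number of triangles at $v$. Define
\[
\delta_v=m+\alpha-\frac{t_v}{\theta^2}=\frac{\theta k-t_v}{\theta^2},
\qquad Q_v=\sum_{y\notin\partial v}(\mathbf A^2)_{vy}^2,
\]
where the sum includes $y=v$. With $\langle\cdot\rangle$ the average over nodes, $\tau=x-x^2\langle\delta\rangle$.

Take $g_y=1$ on $\partial v$ and $g_y=(\mathbf A^2)_{vy}/\theta$ elsewhere. This vector is supported on the ball of radius two around $v$, so
\[
t_v+2Q_v/\theta\le\mathbf g^T\mathbf A\mathbf g\le\theta\left(k_v+Q_v/\theta^2\right).
\]
Thus $Q_v\le\theta^3\delta_v$, and in particular $\delta_v\ge0$.

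Let $I_v$ count the walks $(u,r,y)$ inside $\partial v$ whose ends are equal or nonadjacent. Both $v$ and $r$ are common neighbors of $u$ and $y$, so $\sum_vI_v\le\sum_uQ_u$. If $b_u$ is the degree of $u$ inside $\partial v$, then
\[
\operatorname{Tr}\mathbf B_v^3+I_v=\sum_{u\in\partial v}b_u^2\ge2\theta t_v-\theta^2k_v .
\]
Hence $\theta t_v-\operatorname{Tr}\mathbf B_v^3\le\theta^3\delta_v+I_v$, and averaging gives
\begin{equation}
\langle\theta t_v-\operatorname{Tr}\mathbf B_v^3\rangle\le2\theta^3\langle\delta\rangle .
\label{eq:upper}
\end{equation}

The eigenvalues $\xi_j$ of $\mathbf B_v$ lie in $[-\theta,\theta]$. The numbers $s_j=\xi_j^2/\theta^2$ therefore lie in $[0,1]$, and their sum is $m+\alpha-\delta_v$. The function $\psi(s)=s(1-\sqrt s)$ is concave and vanishes at $0$ and $1$. At fixed sum, $\sum_j\psi(s_j)$ is thus minimized when at most one $s_j$ is fractional. If $\delta_v\le\alpha$, the minimum is $\psi(\alpha-\delta_v)$, so
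\begin{equation}
\theta t_v-\operatorname{Tr}\mathbf B_v^3\ge\theta^3\sum_j\psi(s_j)\ge\theta^3(\alpha-\delta_v)(1-\sqrt\alpha).
\label{eq:lower}
\end{equation}
If $\delta_v>\alpha$, Eq.~(\ref{eq:lower}) holds because its right-hand side is negative. Comparison with Eq.~(\ref{eq:upper}) gives
\[
\langle\delta\rangle\ge\frac{\alpha(1-\sqrt\alpha)}{3-\sqrt\alpha}
=\frac{\alpha(1-\alpha)}{(1+\sqrt\alpha)(3-\sqrt\alpha)}\ge\frac{\alpha(1-\alpha)}4 .
\]
The claim now follows from Eq.~(\ref{eq:F}). $\square$

For part (b) there is no motif whose eigenvector could carry the charges. We use one eigenvector for each ball instead. Each node then sees many different vectors, and the next lemma controls them together.

\begin{lemma}\label{lem:link}
Let $0\le f<\theta$, and let $H$ be a graph with $h$ nodes and degrees $b_u$. For each $r\in H$, let $\pi_r$ be a positive probability vector on $H$ such that
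\begin{equation}
\sum_{u\sim y}\pi_r(u)\le\theta\pi_r(y)\qquad\text{for all }y\in H,
\label{eq:super}
\end{equation}
where $\sim$ denotes adjacency in $H$. Put
\[
C(H)=\theta\sum_{u:\,b_u>f}\frac{b_u-f}{b_u}\sum_{r\sim u}\pi_r(u)+\sum_{u:\,b_u\le f}(b_u-f).
\]
Then $C(H)\le\theta(h-f)_+$ and $C(H)\le\theta\max\{\theta-f,\ h-2f\}$.
\end{lemma}

\emph{Proof.} Call $u$ heavy if $b_u>f$ and light otherwise. If no node is heavy, then $C(H)\le0$, so assume that a heavy node exists. The first bound follows from $(b_u-f)/b_u\le(h-f)/h$ and $\sum_{r,u}\pi_r(u)=h$. We prove the second in four steps.

\emph{Step 1: capping the light nodes.} Replace $\pi_r$ by $c\pi_r$ on heavy nodes and by $\min\{c\pi_r,1/\theta\}$ on light nodes. By continuity, $c\ge1$ can be chosen so that the total mass is one. Equation~(\ref{eq:super}) survives at uncapped nodes because the new vector is at most $c\pi_r$. It survives at capped nodes because its right-hand side is then one. The quantity $C(H)$ does not decrease. We may thus assume that $\pi_r(u)\le1/\theta$ for all light $u$.

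\emph{Step 2: a weighted median.} Take weights $\nu_r\ge0$ with $\sum_r\nu_r=2$. For each $u$, fix an ordering of the indices $r$ by decreasing $\pi_r(u)$, and select the first unit of weight:
\[
a_r(u)=\min\Big\{\nu_r,\ \Big(1-\sum_{r'\text{ before }r}\nu_{r'}\Big)_+\Big\},
\qquad \sum_ra_r(u)=1.
\]
The map $\nu\mapsto\big(\frac2h\sum_ua_r(u)\big)_r$ is continuous and sends every face of the simplex of weights into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. We can therefore choose $\nu$ with $\sum_ua_r(u)=1$ for all $r$, which forces $\nu_r>0$. The numbers $\sigma_r(u)=a_r(u)/\nu_r\in[0,1]$ then satisfy
\begin{equation}
\sum_u\sigma_r(u)=\frac1{\nu_r},\qquad
\sum_r\nu_r\sigma_r(u)=\sum_r\nu_r[1-\sigma_r(u)]=1 .
\label{eq:balance}
\end{equation}

Let $z_u$ be the value of $\pi_r(u)$ at the last selected index. Then $\sigma_r(u)=1$ when $\pi_r(u)>z_u$, and $\sigma_r(u)=0$ when $\pi_r(u)<z_u$. Put
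\[
e_r(u)=(\pi_r(u)-z_u)_+,\qquad
Z_u=\sum_r\nu_r\sigma_r(u)\pi_r(u)=z_u+\sum_r\nu_re_r(u),\qquad Z=\sum_uZ_u .
\]
The unselected mass $\sum_{r,u}\nu_r[1-\sigma_r(u)]\pi_r(u)$ equals $2-Z$ and is at most $\sum_uz_u\le Z$. Hence $1\le Z\le2$.

\emph{Step 3: using the spectral constraint.} Define
\[
U_r(u)=\frac1{\nu_r}+\sum_{y\sim u}[1-\sigma_r(y)].
\]
Equation~(\ref{eq:balance}) implies
\begin{equation}
\max\{b_u,1/\nu_r\}\le U_r(u)\le h,\qquad \sum_r\nu_rU_r(u)=h+b_u .
\label{eq:U}
\end{equation}
Multiply Eq.~(\ref{eq:super}) by $\nu_r[1-\sigma_r(y)]$, sum over $r$ and $y$, and add $h$ to both sides. The result is
\begin{equation}
\sum_{r,u}\nu_r\pi_r(u)U_r(u)\le h+\theta(2-Z).
\label{eq:tested}
\end{equation}
Now write $\pi_r(u)=z_u+e_r(u)-[1-\sigma_r(u)][z_u-\pi_r(u)]$, where the subtracted term is nonnegative. By Eqs.~(\ref{eq:balance}) and~(\ref{eq:U}),
\[
\sum_r\nu_r\pi_r(u)U_r(u)\ge b_uz_u+\sum_r\nu_re_r(u)U_r(u)+h\sum_r\nu_r[1-\sigma_r(u)]\pi_r(u).
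\]
Sum this over $u$, compare with Eq.~(\ref{eq:tested}), and subtract $fZ$. In terms of
\[
G_u=(b_u-f)z_u+\sum_r\nu_re_r(u)[U_r(u)-f],
\]
we obtain
\begin{equation}
\sum_uG_u\le(2-Z)(\theta-f)+(Z-1)(h-2f)\le\max\{\theta-f,\ h-2f\}.
\label{eq:G}
\end{equation}

\emph{Step 4: comparison with $C(H)$.} For heavy $u$, Eq.~(\ref{eq:U}) gives
\[
\frac{b_u-f}{b_u}\le\frac{U_r(u)-f}{U_r(u)}\le\nu_r[U_r(u)-f].
\]
Since $\pi_r(u)\le z_u+e_r(u)$, the contribution of $u$ to $C(H)$ is at most $\theta G_u$. For light $u$, Step 1 gives $Z_u\le1/\theta$, so $\theta G_u\ge\theta(b_u-f)Z_u\ge b_u-f$. Thus $C(H)\le\theta\sum_uG_u$, and Eq.~(\ref{eq:G}) completes the proof. $\square$

\emph{Proof of Theorem~\ref{th:general}(b).} Let $\phi_r>0$ be the leading eigenvector of the subgraph induced by the ball of radius two around $r$. For an edge $uv$ put $b_{uv}=|\partial u\cap\partial v|$, and give $v$ the charge
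\[
c_v=\sum_{u\in\partial v:\,b_{uv}>f}\frac{b_{uv}-f}{b_{uv}}\sum_{r\in\partial u\cap\partial v}\frac{\phi_r(u)}{\phi_r(v)}
+\sum_{u\in\partial v:\,b_{uv}\le f}(b_{uv}-f).
\]
The two ends of an edge use reciprocal ratios, so $\sum_vc_v\ge6N_\triangle-Nfk$.

Let $H$ be a component of $\partial v$ with $h$ nodes. For $r\in H$, the ball around $r$ contains $v$ and all of $H$. Hence $\pi_r=\phi_r/\sum_{y\in H}\phi_r(y)$, restricted to $H$, satisfies Eq.~(\ref{eq:super}). Also $\sum_{y\in H}\phi_r(y)\le\theta\phi_r(v)$, which gives $\phi_r(u)/\phi_r(v)\le\theta\pi_r(u)$. The nodes of $H$ therefore contribute at most $C(H)$ to $c_v$.

By Lemma~\ref{lem:link}, $C(H)\le\theta\chi(h)$ if $h\le\theta$, and $C(H)\le\theta[\chi(\theta)+\chi(h-\theta)]$ if $\theta<h\le2\theta$. Summing over the components and using Eq.~(\ref{eq:round}) gives $c_v\le m\theta(\theta-f)$. Equation~(\ref{eq:identity}) then yields $\tau\le F(x)$. $\square$

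\emph{Proof of the bounds in Theorem~\ref{th:main}.} We have $\tau\to\mathcal T$. Since $\mu_2\le2k$, we also have $x_n=1-\mu_2/k+o(1)$ whenever $n/N\to0$. The bound on $\mu_2$ follows from Theorem~\ref{th:motif} for motif sequences. Without that assumption, it follows from Theorem~\ref{th:general}(b) if $\mathcal T>1/2$. If $1/\mathcal T$ is an integer, then $\Lambda(\mathcal T)=\mathcal T$ and it follows from $\tau\le x$. The eigenratio bound follows from $\mu_N\ge k$. $\square$

\section{Examples}

We first construct the optimal sequence, which completes the proof of Theorem~\ref{th:main}. We use a theorem of Brito, Dumitriu and Harris~\cite{bdh}: a uniformly random simple bipartite graph with fixed degrees $d_1,d_2\ge3$ on its two sides has second eigenvalue at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$, with probability tending to one as its size grows.

Let $x=\Lambda(\mathcal T)$ and $1/x=m+\alpha$. Fix an integer $p\ge3$, and set $p_1=\dots=p_m=p$ and $p_{m+1}=q=\max\{3,\lfloor\alpha p\rfloor\}$. For $N$ a large multiple of $pq$, draw $m+1$ independent uniform partitions of the nodes, the $j$th into blocks of size $p_j$. Turn every block into a clique. This is the regular Newman--Miller construction, with edges and triangles replaced by larger cliques.

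By the usual moment computation for configuration models, the number of node pairs that share two blocks is asymptotically Poisson with finite mean. With probability bounded away from zero there is no such pair, and we condition on this event. The network is then simple and regular, with $k=m(p-1)+q-1$. The expected number of triangles not contained in a block stays bounded as $N\to\infty$.

Let $\mathbf X_j$ be the node--block incidence matrix of the $j$th partition, and let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_{m+1})$. Then
\[
\mathbf A=\mathbf X\mathbf X^T-(m+1)\mathbf I,\qquad \mathbf X_j^T\mathbf X_j=p_j\mathbf I .
\]
For $i\ne j$, the matrix $\mathbf X_i^T\mathbf X_j$ describes a bipartite configuration model, which is uniform given that it is simple. By Ref.~\cite{bdh}, its norm on vectors of zero sum is at most $2\sqrt p$ with high probability. This remains true under our conditioning, whose probability is bounded away from zero.

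If $\mathbf g$ has zero sum, so does every $\mathbf X_j^T\mathbf g$. On vectors whose $m+1$ parts each have zero sum, $\mathbf X^T\mathbf X$ has norm at most $p+2m\sqrt p$. Consequently
\begin{equation}
\mu_2\ge k-p-2m\sqrt p,\qquad \mu_N\le k+m+1 .
\end{equation}
Now let $p\to\infty$, with $N$ growing fast enough. We obtain a motif sequence with $p/k\to x$ and $q/k\to1-mx$. Its transitivity tends to $mx^2+(1-mx)^2=\mathcal T$, and it attains both bounds in Eq.~(\ref{eq:main}). $\square$

The table compares the optimum with the linear bound.
\begin{center}
\begin{tabular}{l|ccccccc}
$\mathcal T$ & $1/4$ & $0.28$ & $1/3$ & $0.34$ & $0.36$ & $1/2$ & $0.52$\\ \hline
linear bound $1-\mathcal T$ & $0.750$ & $0.720$ & $0.667$ & $0.660$ & $0.640$ & $0.500$ & $0.480$\\
optimal $\mu_2/k$ & $0.750$ & $0.700$ & $0.667$ & $0.633$ & $0.600$ & $0.500$ & $0.400$
\end{tabular}
\end{center}
Raising $\mathcal T$ from $1/3$ to $0.34$ costs five times what the linear bound suggests. At $\mathcal T=1/3$ each node of the construction lies in three cliques of equal size. Making them unequal raises the transitivity only at second order, while the largest clique reduces the gap at first order.

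Cliques are not the only optimal motifs. Take a core clique of $s$ nodes, and join it completely to $2s$ mutually nonadjacent peripheral nodes. Cover the network with disjoint copies of this motif, and group the peripheral nodes into cliques of size $2s$. Arrange that motifs and cliques intersect according to a simple $2s$-regular bipartite graph with second eigenvalue at most $2\sqrt{2s}$. The network is regular with $k=3s-1$, and $\mathcal T\to5/9$ as $s\to\infty$.

With loops added on its core, the motif has nonzero eigenvalues $2s$ and $-s$. As a quadratic form, its adjacency matrix is therefore at most $\mathbf y\mathbf y^T$, where $\mathbf y$ equals $2/\sqrt3$ on the core and $1/\sqrt3$ on the periphery. Each clique is bounded in the same way by its indicator vector. All these vectors have squared norm $2s$, and those of an intersecting motif and clique have inner product $1/\sqrt3$. Their Gram matrix gives $\lambda_2\le2s+2\sqrt{2s/3}$. Hence $\lambda_2/k\to2/3=\Lambda(5/9)$, and this network is optimal too.

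\section{Conclusions}

For sparse regular motif networks of large degree, a transitivity $\mathcal T$ costs at least a fraction $\Lambda(\mathcal T)$ of the ideal gap $k$, and no larger loss is forced. The cost vanishes in the weak clustering regime, in line with Ref.~\cite{peron}. At finite transitivity no choice of motifs avoids it. Theorem~\ref{th:general}(a) shows that a loss of gap is also unavoidable for arbitrary sparse regular networks, whatever rewiring algorithm produced them.

One case remains open. Suppose that $\mathcal T<1/2$, that $1/\mathcal T$ is not an integer, and that the network satisfies neither the motif assumption nor the hypothesis of Theorem~\ref{th:general}(b). There we have proved only one quarter of the correction $x-F(x)$ to the linear bound. We conjecture that Eq.~(\ref{eq:main}) holds in this case as well. The optimum for a prescribed heterogeneous degree distribution is also not determined here. Lemma~\ref{lem:motif}, which holds for every degree sequence, offers a starting point.

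\end{document}
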